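# Optimal Attitude Drift of an Accelerometer Array in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately attitude can be propagated, from a known initial attitude and angular velocity, when the gyroscope is replaced by a non-coplanar array of triaxial accelerometers. The sensors are calibrated and unbiased, with independent white noise of equal intensity, and the translational acceleration is unknown. Let $\tau(t)$ be the length of the longest window in $[0,t]$, ending at $t$, whose length times its root mean square angular speed is at most one radian. Around every motion with square integrable angular acceleration, we prove that the local minimax mean square attitude error at time $T$ is of order $\min\{1,\sigma^2\int_0^T\tau^2dt\}$, where $\sigma$ is the noise density divided by the size of the array. The constants depend only on the shape of the array, and a noise-free magnetometer does not change the order. One extended Kalman filter attains this order for all motions and horizons. Among accelerometer-only estimators, it also attains the sharp constant as the error tends to zero. Until it saturates, the optimal mean square error grows like $T^3$ at rest and like $T$ in sustained spin or vibration. Under constant nonzero angular acceleration from rest, it remains $O(\sigma^2)$ for all time.

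## 1 INTRODUCTION

This paper asks how good a gyroscope an accelerometer array is. Ng, van Goor, Mahony and Hamel [1] use four accelerometers to measure angular acceleration, which drives an observer for the second order attitude kinematics. Their observer is corrected by a magnetometer and by one accelerometer read as the direction of gravity. In the applications that motivate it (acrobatic flight, satellites and sporting equipment), gravity often cannot be read in this way. The array must then carry at least one attitude angle on its own. For a gyroscope, the resulting error is described by its angle random walk. We find the corresponding law for the array.

Computing angular acceleration from accelerometers is a classical technique [2, 3]. It needs one more integration than a gyroscope does, and this is usually taken to raise the order of error growth; see the review in [4]. The array also senses centripetal terms, which the measurement formula of [1] cancels. Skog *et al.* [5] derived the Cramér–Rao bound for angular velocity at a single instant. They showed that the centripetal information is proportional to the squared angular speed, so that the bound is infinite at rest. Yamamoto *et al.* [6] give a related linearised covariance analysis. Wahlström *et al.* [7] fuse successive samples through a motion model and show the benefit in simulation. Extended Kalman filters for the angular velocity are developed in [8, 9]. We know of no matching upper and lower bounds for the accumulated attitude error along general motions.

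General results on the extended Kalman filter with small noise [11, 12] rely on detectability or on uniform bounds for the Riccati solution. Neither is available here. The attitude is undetectable, the linearised centripetal output vanishes at rest, and the speed may be unbounded.

Our approach measures every error on a time scale $\tau(t)$ set by the motion. The single number $\sigma^2\int\tau^2dt$ turns out to control both the linearised attitude variance and all the nonlinear terms. For a calibrated, unbiased, non-coplanar array in white noise, with known initial state, we obtain the following results.

- The local minimax mean square attitude error is of order $\min\{1,\sigma^2\int_0^T\tau^2dt\}$, with or without an exact magnetometer. Up to constants, the array drifts like a gyroscope with noise density $\sigma\tau(t)$.
- One causal observer, with no gain to tune, attains this order. No excitation condition and no bound on the speed or the horizon is needed.
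- As $\sigma^2\int\tau^2dt\to0$, the observer attains the sharp constant among accelerometer-only estimators, uniformly over motions and horizons.
- The law is evaluated for rest, spin, vibration and spin-up. The exact angle random walk is computed for the array of [1] spinning about its diagonal.

Section 2 gives the sensor model, and Section 3 studies the information carried by a motion. Section 4 analyses the observer, and Section 5 proves its optimality. Examples and conclusions follow in Sections 6 and 7.

## 2 PROBLEM FORMULATION

Write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_k$ for the norm of $L^k(0,T)$, and $v^\times$ for the cross product matrix. The attitude $R\in\mathbf{SO}(3)$ and the body-frame angular velocity $\Omega$ satisfy
$$\dot R=R\Omega^\times,\qquad \dot\Omega=\theta .$$
A *motion* is a solution on $[0,T]$ with a deterministic input $\theta\in L^2(0,T)$. The estimator knows $R(0)$ and $\Omega(0)$, but not $\theta$. Errors are measured by
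$$\operatorname{dist}(\hat R,R)=|\hat R-R|/\sqrt2=2\sin(\vartheta/2),$$
where $\vartheta$ is the rotation angle of $\hat RR^\top$.

### 2.1 Measurements of the Array

Triaxial accelerometers, aligned with the body frame, are placed at $n\ge4$ known non-coplanar points $r_i$. Their integrated outputs satisfy
$$dy_i=(a_0+Wr_i)\,dt+\sigma_a\,dB_i,\qquad W=\dot\Omega^\times+\Omega^\times\Omega^\times .$$
The $B_i$ are independent standard Brownian motions in $\mathbb R^3$. The specific force $a_0(t)$ at the origin is unknown and unrestricted.

Let $\bar r$ be the centroid of the $r_i$, and set
$$J=\sum_i(r_i-\bar r)(r_i-\bar r)^\top,\qquad l^2=\lambda_{\max}(J),\qquad S=J^{1/2}/l,\qquad \sigma=\sigma_a/l .$$
For the array of [1], with sensors at $0,le_1,le_2,le_3$, the two meanings of $l$ agree and $S$ has eigenvalues $1,1,\frac12$. Unless stated otherwise, **constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the condition number of $J$**. Symmetric matrices are compared as quadratic forms.

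Define $Y=l^{-1}\sum_i y_i(r_i-\bar r)^\top J^{-1/2}$ and identify $\mathbb R^{3\times3}$ with $\mathbb R^9$. Then
$$dY=\big(L\dot\Omega+H(\Omega,\Omega)\big)dt+\sigma\,dB, \tag{1}$$
where $B$ is a standard Brownian motion in $\mathbb R^9$ and
$$Lv=v^\times S,\qquad H(v,w)=\tfrac12(v^\times w^\times+w^\times v^\times)S .$$

An orthogonal transformation splits the data, up to scale, into $Y$, the mean of the $y_i$, and pure noise. These parts are independent. The signal in the mean is the free function $a_0+W\bar r$. In all lower bounds we hold this function fixed, so that only the law of $Y$ varies with the motion.

Let $C=C(\Omega)$ be the $9\times3$ matrix defined by $Cv=2H(\Omega,v)$. Symmetric and skew matrices are orthogonal, and
$$|\Omega^\times v^\times+v^\times\Omega^\times|^2=2|\Omega|^2|v|^2+6(\Omega^\top v)^2 .$$
Therefore
$$|Lw+Cv|^2\asymp|w|^2+|\Omega|^2|v|^2. \tag{2}$$
Put $N=(L^\top L)^{-1}$ and $\Pi=I-LNL^\top$. Minimising (2) over $w$ gives $C^\top\Pi C\asymp|\Omega|^2I$.

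### 2.2 Measurement of the Magnetic Field

The magnetometer output is $m=R^\top\mathring m$, for a known constant unit vector $\mathring m$. Our observer does not use it. In one of the lower bounds, competing estimators receive it without noise.

## 3 MEMORY OF A MOTION

For $t>0$, define the *memory*
$$\tau(t)=\max\Big\{s\in(0,t]:\ s\int_{t-s}^t|\Omega|^2\le1\Big\}.$$
It is convenient to work with a differentiable equivalent, namely the solution of
$$\dot p=1-|\Omega|^2p^2,\qquad p(0)=0. \tag{3}$$
It satisfies $0<p(t)\le t$ for $t>0$, and $(p(t)-t)/t^3$ is bounded near zero. Set
$$D=\int_0^Tp^2dt,\qquad \varepsilon=\sigma\sqrt D,\qquad \|f\|_\Omega^2=\int_0^T\big(|\dot f|^2+|\Omega|^2|f|^2\big)dt .$$
Let $\mathcal H$ denote the $H^1$ functions on $[0,T]$, scalar or vector according to context, that vanish at zero. This section uses only the continuity of $\Omega$.

### 3.1 Scalar Estimates

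The memory is a one-sided version of the critical radius [13] of the Schrödinger operator $-d^2/dt^2+|\Omega|^2$. The function $u$ below is the landscape function of this operator. The two notions are compared in [14]. We prove directly the one-dimensional facts that we need.

**Lemma 3.1.**

*(a) One has $p(T)=\max_{0\ne f\in\mathcal H}|f(T)|^2/\|f\|_\Omega^2$, and $\tau/2\le p\le4\tau$ on $(0,T]$.*

*(b) Every $f\in\mathcal H$ satisfies*
$$\|f/p\|_2\le2\|f\|_\Omega,\qquad \|f\|_1\le2\sqrt D\,\|f\|_\Omega,\qquad \|f\|_4^2\le3\sqrt D\,\|f\|_\Omega^2 .$$

*(c) There is a scalar $u\in\mathcal H$ with $\int_0^Tu\,dt=\|u\|_\Omega^2\ge D/4$.*

*Proof.* By (3),
$$\frac{d}{dt}\frac{|f|^2}{p}=\frac{2f^\top\dot f}{p}-\frac{|f|^2}{p^2}+|\Omega|^2|f|^2. \tag{4}$$
Since $|f(t)|^2=o(t)$ at zero, integration gives
$$\|f\|_\Omega^2=|f(T)|^2/p(T)+\|\dot f-f/p\|_2^2. \tag{5}$$
The last term vanishes for $f(t)=\exp(-\int_t^Tds/p)$, which lies in $\mathcal H$. This proves the formula for $p(T)$.

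Write $\tau=\tau(T)$ and consider scalar $f$ with $f(T)=1$. A linear ramp on $[T-\tau,T]$ has $\|f\|_\Omega^2\le2/\tau$. Conversely, if $f\le\frac12$ somewhere on this interval, then $\|\dot f\|_2^2\ge1/(4\tau)$. If not, then $\tau<T$, so $\int_{T-\tau}^T|\Omega|^2=1/\tau$ and $\int|\Omega|^2f^2\ge1/(4\tau)$. As $T$ is arbitrary, (a) follows.

For (b), insert $2f^\top\dot f/p\le|f|^2/(2p^2)+2|\dot f|^2$ in (4) and integrate. This gives the first inequality, and Cauchy–Schwarz gives the second. The third follows from
$$\|f\|_\infty^{3/2}\le\tfrac32\|f\|_1^{1/2}\|\dot f\|_2,\qquad \|f\|_4^4\le\|f\|_\infty^3\|f\|_1 .$$

For (c), solve $-\ddot u+|\Omega|^2u=1$ with $u(0)=\dot u(T)=0$. Integration by parts gives $\int u=\|u\|_\Omega^2$. The function $w=u-p\dot u$ vanishes at zero, and
$$\dot w=p-|\Omega|^2p\,w,\qquad \frac d{dt}\frac{p^2}2\le p-|\Omega|^2p\,\frac{p^2}2 .$$
Hence $w\ge p^2/2$, and (5) yields $\|u\|_\Omega^2\ge\|w/p\|_2^2\ge D/4$. ∎

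In part (b), the $L^1$ bound limits how far a change of angular velocity can move the attitude. The $L^4$ bound limits the nonlinearity of the sensor. Both involve the same number $D$.

### 3.2 The Linearised Problem

To first order, a change $v\in\mathcal H$ of angular velocity alters the signal in (1) by
$$\mathcal Av=L\dot v+Cv,$$
and rotates the final attitude by the vector $\int_0^TRv\,dt$. By (2), $\|\mathcal Av\|_2\asymp\|v\|_\Omega$. The Cramér–Rao matrix for the final attitude is $\sigma^2\Sigma$, where
$$b^\top\Sigma b=\sup_{0\ne v\in\mathcal H}\frac{\big(\int_0^Tb^\top Rv\,dt\big)^2}{\|\mathcal Av\|_2^2}. \tag{6}$$

The Kalman gains along the true motion are defined by
$$
\begin{aligned}
K&=NL^\top+PC^\top\Pi,\qquad G=XC^\top\Pi,\qquad F=KC,\\
\dot P&=-FP-PF^\top+KK^\top,\qquad P(0)=0,\\
\dot X&=-\Omega^\times X-XF^\top+P,\qquad X(0)=0 .
\end{aligned} \tag{7}
$$
The equation for $P$ is the standard Riccati equation
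$$\dot P=N-NL^\top CP-PC^\top LN-PC^\top\Pi CP,$$
so it has a positive semidefinite solution on $[0,T]$. Note that $KL=I$ and $GL=0$. Finally, define $\Gamma$ and $\Psi$ by the backward linear equation
$$\Gamma=RG+\Psi K,\qquad \dot\Psi=\Gamma C-R,\qquad \Psi(T)=0. \tag{8}$$
The next lemma combines Lemma 3.1 with the usual duality between Kalman filtering and least squares.

**Lemma 3.2.** *One has $P(t)\asymp p(t)I$ and $\int_0^T\Gamma\Gamma^\top dt=\Sigma\asymp DI$. The columns of $\Gamma^\top$ lie in $\mathcal{AH}$, and $\int_0^T\Gamma\mathcal Av\,dt=\int_0^TRv\,dt$ for all $v\in\mathcal H$.*

*Proof.* Fix $b,x\in\mathbb R^3$, put $\beta=R^\top b$, and solve
$$\gamma=K^\top y+G^\top\beta,\qquad \dot y=C^\top\gamma-\beta,\qquad y(T)=x .$$
Since $L^\top\gamma=y$, integration by parts gives
$$\langle\gamma,\mathcal Av\rangle=x^\top v(T)+\int_0^Tb^\top Rv\,dt. \tag{9}$$

Let $q=Py+X^\top\beta\in\mathcal H$. Then $\Pi\gamma=\Pi Cq$, so $\gamma-Cq$ lies in the range of $L$. From (7) and the identity $KG^\top=PC^\top G^\top$ we obtain $\dot q=K(\gamma-Cq)$. As $KL=I$, it follows that $\gamma=\mathcal Aq$. Consequently
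$$\|\gamma\|_2^2=\sup_{0\ne v\in\mathcal H}\frac{\langle\gamma,\mathcal Av\rangle^2}{\|\mathcal Av\|_2^2}. \tag{10}$$

For $b=0$, taking $v=q$ in (9) gives $\|\gamma\|_2^2=x^\top P(T)x$. Equation (10) and Lemma 3.1(a) then give $P(T)\asymp p(T)I$, and $T$ is arbitrary. For $x=0$ we have $\gamma=\Gamma^\top b$, which proves the statements about $\Gamma$.

The bound $\Sigma\lesssim DI$ follows from Lemma 3.1(b). For the reverse bound, take $|b|=1$ and $v=uR^\top b$ in (6), with $u$ from Lemma 3.1(c). Then $\int b^\top Rv=\|u\|_\Omega^2$ and $\|v\|_\Omega^2\le2\|u\|_\Omega^2$. ∎

## 4 OBSERVER DESIGN

### 4.1 Proposed Observer

Let $\hat C,\hat K,\hat G,\hat F,\hat P,\hat X$ be given by (7) with $\hat\Omega$ in place of $\Omega$. Starting from the known initial state, set
$$
\begin{aligned}
d\nu&=dY-H(\hat\Omega,\hat\Omega)\,dt,\\
d\hat\Omega&=\hat K\,d\nu,\qquad d\mu=\hat G\,d\nu,\\
d\hat R&=\hat R\circ(\hat\Omega\,dt+d\mu)^\times .
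\end{aligned} \tag{11}
$$
The second line uses Itô integrals. The last is a Stratonovich equation, so that $\hat R\in\mathbf{SO}(3)$. The solution is unique up to a possible explosion time, after which we set $\hat R=I$. The bounds below include that event.

The pair $(\hat\Omega,\hat P)$ is a continuous-time form of the decorrelated filter of [9]. The attitude correction is of the multiplicative type [10], and it enters through the virtual velocity input called $\pi$ in [1]. The gain equations involve neither $\sigma$ nor $T$. The design is conventional, and our contribution is the following estimate.

**Theorem 4.1.** *In the setting of Section 2, for every motion and all $\sigma,T>0$, the observer (11) satisfies*
$$\mathbb E\,\big|\hat R(T)R(T)^\top-I-\xi^\times\big|^2\lesssim\varepsilon^4,\qquad \xi=\sigma\int_0^T\Gamma\,dB\sim\mathcal N(0,\sigma^2\Sigma).$$
*In particular, its mean square error is $O(\min\{1,\varepsilon^2\})$, and for $\varepsilon\le1$,*
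$$\mathbb E\operatorname{dist}^2(\hat R(T),R(T))=(1+O(\varepsilon))\,\sigma^2\operatorname{tr}\Sigma .$$

### 4.2 Error Analysis

*Proof of Theorem 4.1.* The last two claims follow from the first, since $\sigma^2\operatorname{tr}\Sigma\asymp\varepsilon^2$ and $\operatorname{dist}\le2$. The first is trivial for $\varepsilon>1$, so assume $\varepsilon\le1$.

Put $e=\hat\Omega-\Omega$. Write $\Delta P=\hat P-P$, and similarly for the other matrices. From (1) and (11),
$$de=\hat K\big(\sigma\,dB-(Ce+H(e,e))\,dt\big)=\big(-\hat Fe+\hat KH(e,e)\big)dt+\sigma\hat K\,dB. \tag{12}$$
Introduce the deterministic scales
$$\kappa=(|\Omega|^2+p^{-2})^{1/2},\qquad \lambda=p\kappa^2,\qquad \Lambda(t)=-\int_t^T\lambda\,ds .$$
They satisfy $1/t\le1/p\le\kappa\le\lambda$. Let $\zeta$ be the first time at which $p|e|=a$, or $T$ if there is no such time. The constant $a\le\frac14$ is chosen in Step 3.

**Step 1: bounds on the gains.** On any interval $[0,t]$ with $t\le\zeta$, Lemma 3.1(b) gives
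$$\big|\|f\|_{\hat\Omega}-\|f\|_\Omega\big|\le a\|f/p\|_2\le\tfrac12\|f\|_\Omega .$$
Apply Lemmas 3.1(a) and 3.2 to each sample path of $\hat\Omega$, and use $\hat K\hat K^\top=N+\hat P\hat C^\top\Pi\hat C\hat P$. On $(0,\zeta]$ we obtain
$$\hat P\asymp pI,\qquad \hat K\hat K^\top\asymp p^2\kappa^2I,\qquad |\hat C|\lesssim\kappa, \tag{13}$$
with constants independent of $a$. The same bounds hold without hats on $(0,T]$. Applied up to a putative explosion time, they also exclude explosion on $[0,\zeta]$, since the equation for $\hat X$ is linear.

Along solutions of $\dot x=-\hat Fx$, equations (7) and (13) give
$$\frac d{dt}\,x^\top\hat P^{-1}x=-|\hat K^\top\hat P^{-1}x|^2\le-6c\lambda\,x^\top\hat P^{-1}x \tag{14}$$
for a constant $c\in(0,1]$, and likewise without hats. Thus the transition matrices $\Phi$ of $-F$ and $\hat\Phi$ of $-\hat F$ obey
$$|\Phi(t,s)|,\ |\hat\Phi(t,s)|\lesssim\sqrt{p(t)/p(s)}\,\exp\big(-3c(\Lambda(t)-\Lambda(s))\big),\qquad 0<s\le t. \tag{15}$$
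Here and below, pathwise bounds on hatted quantities are asserted only up to $\zeta$.

**Step 2: a deterministic envelope.** Define
$$\eta(t)=3\sigma\int_0^T\sqrt{p(s)}\,\exp\big(-c|\Lambda(t)-\Lambda(s)|\big)\,ds .$$
We need three properties of $\eta$. First, (3) gives $\frac d{dt}p^{3/2}=3\sqrt p-\frac32\lambda p^{3/2}$. Variation of constants then shows that
$$\sigma\sqrt p\le\eta/p\le\kappa\eta\le\lambda\eta. \tag{16}$$

Second, in the variable $\Lambda$, the function $\eta$ is the convolution of $3\exp(-c|\cdot|)$ with $\sigma\sqrt p/\lambda$. The latter has squared $L^2(d\Lambda)$ norm $\sigma^2\int(p/\lambda)\,dt\le\varepsilon^2$. By Young's inequality,
$$\sup\eta^2+\int_0^T\lambda\eta^2dt\lesssim\varepsilon^2. \tag{17}$$

Third, $\eta(s)\le\exp(c|\Lambda(t)-\Lambda(s)|)\,\eta(t)$, and therefore
$$\int_0^T\exp\big(-3c|\Lambda(t)-\Lambda(s)|\big)\lambda(s)\eta(s)^j\,ds\lesssim\eta(t)^j,\qquad j=1,2. \tag{18}$$

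Now apply variation of constants to $X$ and $\hat X$. The terms $-\Omega^\times X$ and $-\hat\Omega^\times\hat X$ contribute only orthogonal factors. From (13), (15), (16) and (18),
$$\sigma|X|,\ \sigma|\hat X|\lesssim\sqrt p\,\eta,\qquad \sigma|G|,\ \sigma|\hat G|\lesssim\sqrt\lambda\,\eta. \tag{19}$$
Similarly, $\Psi(t)=\int_t^T[R(I-GC)](s)\,\Phi(s,t)\,ds$, and $\sigma\sqrt p\,|I-GC|\lesssim\lambda\eta$. With $\hat\Gamma:=R\hat G+\Psi\hat K$, this gives
$$\sigma\sqrt p\,|\Psi|\lesssim\eta,\qquad \sigma|\Gamma|,\ \sigma|\hat\Gamma|\lesssim\sqrt\lambda\,\eta. \tag{20}$$

**Step 3: the angular velocity error.** Consider $\mathcal L=\sigma^{-2}e^\top\hat P^{-1}e$. By (12)–(14), its drift is at most
$$-6c\lambda\mathcal L+O(a\lambda\mathcal L)+O(\lambda).$$
The second term comes from $\hat KH(e,e)$, and the third is the Itô term $\operatorname{tr}(\hat K^\top\hat P^{-1}\hat K)$. The quadratic variation of $\mathcal L$ grows at rate $O(\lambda\mathcal L)$. Fix $a$ so small that the second term is at most $4c\lambda\mathcal L$. For each integer $k\ge1$, Itô's formula then bounds the drift of $\mathcal L^k$ by $\lambda(M_k-c\mathcal L^k)$, with a constant $M_k$.

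Let $\phi>0$ be a deterministic $C^1$ weight on $(0,T]$, with $\phi(t)/t^c$ bounded near zero. Then $\phi\mathcal L^k\to0$ almost surely at zero, because $e$ is Hölder continuous there of every order below $\frac12$. Localisation and Fatou's lemma give
$$\mathbb E\big[(\phi\mathcal L^k)(t\wedge\zeta)\big]\le\int_0^t\Big(M_k\lambda\phi+(\dot\phi-c\lambda\phi)_+\,\mathbb E[1_{s\le\zeta}\mathcal L^k]\Big)ds. \tag{21}$$
The choice $\phi=\exp(c\Lambda)\le(t/T)^c$ yields $\mathbb E[1_{t\le\zeta}\mathcal L(t)^k]\le M_k/c$.

Next take $k=2$ and $\phi=\sigma^4p^6$. Then $\phi\le\eta^4$ and $\dot\phi\le6\lambda\phi$. On $\{\zeta<T\}$ we have $(\phi\mathcal L^2)(\zeta)\asymp a^4$. Hence (21) and (17) give
$$\mathbb P(\zeta<T)\lesssim\int_0^T\lambda\eta^4dt\lesssim\varepsilon^4. \tag{22}$$

For a process $Z$ and a deterministic function $g$, write $Z=O_*(g)$ if
$$\big(\mathbb E[1_{t\le\zeta}|Z(t)|^k]\big)^{1/k}\lesssim g(t)\qquad\text{for all }t\in(0,T]\text{ and }k\ge1,$$
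where the constant may also depend on $k$. Such bounds multiply, by Hölder's inequality. The moment bound and (16) give
$$e=O_*(\sigma\sqrt p),\qquad\text{and hence}\qquad e,\ \Delta C=O_*(\kappa\eta). \tag{23}$$

**Step 4: the error in the gains.** Subtracting the two Riccati equations gives the identity
$$\frac d{dt}\Delta P=-\hat F\,\Delta P-\Delta P\,F^\top-\hat K\,\Delta C\,P-\hat P\,\Delta C^\top K^\top .$$
The last two terms are $O_*(p\lambda\eta)$. Variation of constants, Minkowski's inequality, (15) and (18) give $\Delta P=O_*(p\eta)$. It follows that $\Delta K=O_*(p\kappa\eta)$ and $\Delta F=O_*(\lambda\eta)$.

Likewise,
$$\frac d{dt}\Delta X=-\Omega^\times\Delta X-\Delta X\,F^\top+\big(\Delta P-e^\times\hat X-\hat X\,\Delta F^\top\big).$$
By (16), (19) and (23), the bracket is $O_*(\sigma^{-1}\sqrt p\,\lambda\eta^2)$. The same argument gives $\sigma\Delta X=O_*(\sqrt p\,\eta^2)$. Together with (19) and (20), this yields
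$$\sigma\Delta G=O_*(\sqrt\lambda\,\eta^2),\qquad \sigma\Delta\Gamma=O_*(\sqrt\lambda\,\eta^2). \tag{24}$$

**Step 5: the attitude error.** In Itô form, $E=\hat RR^\top$ satisfies
$$dE=E\,dz^\times+\tfrac12E\,dz^\times dz^\times,\qquad dz=Re\,dt+R\hat G\big(\sigma\,dB-(Ce+H(e,e))\,dt\big).$$
The drift of $z$ is $O_*(\lambda\eta)$, which is too large to integrate in absolute value. We remove it with the corrector $w=\Psi e=O_*(\eta)$, as in the martingale method of stochastic averaging. Equations (8) and (12) give
$$d(z+w)=\sigma\hat\Gamma\,dB-\big(\Delta\Gamma\,Ce+\hat\Gamma H(e,e)\big)dt .$$
By (20), (23) and (24), this drift is $O_*(\lambda\eta^2)$. The diffusion coefficients of $z$ and $w$ are both $O_*(\sqrt\lambda\,\eta)$. The product rule now gives
$$
\begin{aligned}
d\big[E(I+w^\times)\big]&=E\,d(z+w)^\times+E\,dz^\times w^\times+\tfrac12E\,dz^\times dz^\times(I+w^\times)+E\,dz^\times dw^\times\\
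&=\sigma E\,(\Gamma\,dB)^\times+O_*(\lambda\eta^2)\,dt+O_*(\sqrt\lambda\,\eta^2)\,dB .
\end{aligned}
$$

Integrate up to $t\wedge\zeta$. By (17), Minkowski's inequality and the Itô isometry, the last two terms contribute $O(\varepsilon^2)$ in $L^2(\mathbb P)$. The first contributes $O(\varepsilon)$, because $E$ is orthogonal. Since $w=O_*(\varepsilon)$, we conclude that
$$\mathbb E\big[1_{t\le\zeta}|E(t)-I|^2\big]\lesssim\varepsilon^2 .$$
By the Itô isometry again, replacing $E$ by $I$ in the first term costs only $O(\varepsilon^2)$ in $L^2(\mathbb P)$. As $\Psi(T)=0$, this proves
$$\mathbb E\big[1_{\zeta=T}|E(T)-I-\xi^\times|^2\big]\lesssim\varepsilon^4 .$$
The event $\{\zeta<T\}$ contributes at most a constant times $\mathbb E[1_{\zeta<T}(1+|\xi|^2)]$. This is $O(\varepsilon^4)$ by (22) and Cauchy–Schwarz. ∎

## 5 OPTIMALITY OF THE OBSERVER

An estimator can be exact on one motion by guessing it, so a lower bound must concern a neighbourhood. Given a motion $\Omega$, let $\mathcal B(\rho)$ consist of the motions with the same initial state and with angular velocity $\Omega+v$, where $\|v\|_\Omega\le\rho\sigma$. To first order, their signals lie within $O(\rho)$ noise standard deviations of the signal of $\Omega$.

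Consider the worst mean square attitude error at time $T$, over $\mathcal B(\rho)$ and over all $a_0$. Let $\hat{\mathcal R}(\rho)$ be its value for the observer (11). Let $\mathcal R(\rho)$ be its infimum over all estimators based on the accelerometer records on $[0,T]$. Let $\mathcal R^m(\rho)$ be the infimum when the exact magnetometer record is also supplied. Competing estimators may depend on the centre $\Omega$, whereas the observer does not. Clearly $\mathcal R^m\le\mathcal R\le\hat{\mathcal R}$.

**Theorem 5.1.** *In the setting of Section 2, the following hold for every motion and all $\sigma,T>0$.*

*(i) With or without the magnetometer,*
$$\mathcal R^m(1)\asymp\mathcal R(1)\asymp\hat{\mathcal R}(1)\asymp\min\Big\{1,\ \sigma^2\int_0^T\tau(t)^2dt\Big\}.$$

*(ii) There is $\varepsilon_0>0$, depending only on the condition number of $J$, such that for $\varepsilon\le\varepsilon_0$ and $\rho=\varepsilon^{-1/4}$, both $\mathcal R(\rho)$ and $\hat{\mathcal R}(\rho)$ are of the form*
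$$\big(1+O(\sqrt\varepsilon)\big)\,\sigma^2\operatorname{tr}\Sigma .$$

*Proof.* By Lemma 3.1(a), $\sigma^2\int\tau^2\asymp\varepsilon^2$.

**Upper bounds.** Let primes refer to a motion $\Omega'=\Omega+v$ in $\mathcal B(\rho)$. Lemma 3.1(b) gives $\|v\|_1\le2\rho\varepsilon$ and
$$\|(\mathcal A'-\mathcal A)f\|_2\lesssim\|v\|_4\|f\|_4\lesssim\rho\varepsilon\,\|\mathcal Af\|_2,\qquad f\in\mathcal H. \tag{25}$$
Integrating $\frac d{dt}(R'R^\top)=R'R^\top(Rv)^\times$ gives
$$\sup_t|R'-R|\lesssim\rho\varepsilon,\qquad R'(T)R(T)^\top=I+\Big(\int_0^TRv\,dt\Big)^\times+O(\rho^2\varepsilon^2). \tag{26}$$
In particular, $|\int(R'-R)f|\lesssim\rho\varepsilon\sqrt D\,\|\mathcal Af\|_2$. When $\rho\varepsilon$ is below a small constant, (6) and $\Sigma\asymp DI$ therefore imply
$$\operatorname{tr}\Sigma'=(1+O(\rho\varepsilon))\operatorname{tr}\Sigma,\qquad \varepsilon'\asymp\varepsilon .$$
Theorem 4.1, applied to each $\Omega'$, gives $\hat{\mathcal R}(\rho)=(1+O(\rho\varepsilon))\sigma^2\operatorname{tr}\Sigma$. Together with $\hat{\mathcal R}\le4$, this proves both upper bounds.

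**Lower bound in (i).** Take $u$ from Lemma 3.1(c) and set
$$\psi(t)=\frac{\min\{1,\varepsilon\}}{3\|u\|_\Omega^2}\int_0^tu\,ds,\qquad R'=\exp(\psi\,\mathring m^\times)R .$$
The motions $R$ and $R'$ have the same initial state and the same magnetometer record. Their final attitudes differ by the angle $\frac13\min\{1,\varepsilon\}$. Their angular velocities differ by $v=\dot\psi\,m$, and
$$\|v\|_\Omega\le\sqrt2\,\|\dot\psi\|_\Omega\le\min\{1,\varepsilon\}/\sqrt D\le\sigma .$$
Both motions thus lie in $\mathcal B(1)$. By Lemma 3.1(b), the distance between their signals in (1) is
$$\delta=\|\mathcal Av+H(v,v)\|_2\lesssim\|v\|_\Omega\big(1+\sqrt D\,\|v\|_\Omega\big)\lesssim\sigma .$$
The error probabilities of any test between these two Gaussian laws sum to at least $2\,\mathbb P(\mathcal N(0,1)>\delta/(2\sigma))\gtrsim1$. Apply this to the test that selects the final attitude nearer to a given estimate. It follows that $\mathcal R^m(1)\gtrsim\min\{1,\varepsilon^2\}$.

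**Lower bound in (ii).** We use the van Trees inequality [15, 16] in the following form. Let the signal in a Gaussian white noise model depend smoothly on a parameter $h$ in a cube, with Fisher information $\mathcal I(h)$. Give $h$ a $C^1$ prior density that vanishes on the boundary and has finite Fisher information $\mathcal I_0$. Then every estimator $\check h$ satisfies
$$\mathbb E\,(\check h-h)(\check h-h)^\top\succeq\big(\mathbb E\,\mathcal I(h)+\mathcal I_0\big)^{-1}.$$

By Lemma 3.2, there is a $3\times3$ matrix function $U$, with columns in $\mathcal H$, such that $\mathcal AU=\Gamma^\top\Sigma^{-1/2}$. The columns of $\mathcal AU$ are orthonormal in $L^2$, and $\int_0^TRU\,dt=\Sigma^{1/2}$. Consider the motions
$$\Omega_h=\Omega+\sigma Uh,\qquad h\in[-\rho_1,\rho_1]^3,$$
where $\rho_1\asymp\rho$ is chosen so that they all lie in $\mathcal B(\rho)$. The Fisher information is the Gram matrix of the columns of $\mathcal A_hU$, where $\mathcal A_h$ is the operator belonging to $\Omega_h$. By (25), it equals $I+O(\rho\varepsilon)$. The prior proportional to $\prod_i\cos^2(\pi h_i/(2\rho_1))$ has $\mathcal I_0=\pi^2\rho_1^{-2}I$.

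Given an attitude estimator $\check R$, define $\check h$ by requiring $(\sigma\Sigma^{1/2}\check h)^\times$ to be the skew part of $\check RR(T)^\top$. By (26),
$$\operatorname{dist}(\check R,R_h(T))\ge\sigma|\Sigma^{1/2}(\check h-h)|-O(\rho^2\varepsilon^2).$$
Averaging over the prior and the noise, we obtain
$$\sqrt{\mathcal R(\rho)}\ge\sigma\sqrt{\operatorname{tr}\Sigma}\,\big(1-O(\rho\varepsilon+\rho^{-2}+\rho^2\varepsilon)\big).$$
The choice $\rho=\varepsilon^{-1/4}$ completes the proof. ∎

## 6 EXAMPLES

By Theorem 5.1, the order of the optimal mean square error is $\min\{1,\sigma^2D\}$. It remains to evaluate $D$.

**Rest and constant speed.** At rest, $p=t$ and $D=T^3/3$. If $|\Omega|\equiv\omega>0$, however the axis moves, then $p=\tanh(\omega t)/\omega$ and
$$D=(\omega T-\tanh\omega T)/\omega^3 .$$
For $\omega T\ge1$ this is of order $T/\omega^2$, which is the growth law of a gyroscope. By comparison in (3), the same expression bounds $D$ from above whenever $|\Omega|\ge\omega$, and from below whenever $|\Omega|\le\omega$.

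**Remark 6.1.** The centripetal terms are essential for this rate. The angular acceleration signal of [1] is, in integrated form, the skew part of $YS^{-1}$. Consider rotations about a fixed axis with speeds $\omega$ and $\omega+\alpha t$, where $\alpha=\min\{\sigma T^{-1/2},T^{-2}\}$. Their angular accelerations differ by at most $\sigma$ in $L^2$, and their final attitudes differ by the angle $\alpha T^2/2$. By the two-point argument above, an estimator using only that signal has mean square error $\gtrsim\min\{1,\sigma^2T^3\}$ on one of them. The observer (11) has mean square error $O(\sigma^2T/\omega^2)$ on both.

**Vibration.** Let $\Omega=A\sin(\varpi t)\,b$ with $|b|=1$ and $\varpi\ge A>0$. The integral of $\sin^2(\varpi t)$ over a window of length $s$ lies between $s/2-1/(2\varpi)$ and $s$. Hence $\min\{t,1/A\}\le\tau(t)\le2/A$, and $D\asymp T/A^2$ for $AT\ge1$. The angular amplitude $A/\varpi$ can be arbitrarily small. Up to a constant, such a vibration is as useful as a spin of speed $A$.

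**Spin-up.** Let $|\Omega|=At^\alpha$ with $A,\alpha>0$. The mean of $|\Omega|^2$ over any window ending at $t$ lies between $A^2t^{2\alpha}/(2\alpha+1)$ and $A^2t^{2\alpha}$. Thus $\tau(t)\asymp\min\{t,1/(At^\alpha)\}$, with constants depending on $\alpha$. As $T\to\infty$, $D$ grows like $T^{1-2\alpha}$ for $\alpha<\frac12$ and like $\log T$ for $\alpha=\frac12$. It is bounded for $\alpha>\frac12$. In particular, a constant input $\theta\ne0$ applied from rest gives
$$\sup_{T>0}\ \mathbb E\operatorname{dist}^2(\hat R(T),R(T))\lesssim\sigma^2|\theta|^{-3/2},$$
without any external reference. This conclusion uses the unlimited sensor range assumed in (1).

**Angle random walk of the array of [1].** Let this array spin at constant speed $\omega$ about its diagonal. Take the diagonal as the third axis, with $R(0)=I$. Then $S=\operatorname{diag}(1,1,\frac12)$ commutes with $R(t)$. For $v=R^\top f$ one finds $\mathcal Av=R^\top(\dot f^\times+2\omega f^\times e_3^\times)SR$, and so
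$$|\mathcal Av|^2=(2\omega f_1-\dot f_2)^2+(2\omega f_2+\dot f_1)^2+\tfrac14(\dot f_1^2+\dot f_2^2)+2\dot f_3^2+8\omega^2f_3^2 .$$
Lemma 3.1(a) gives $|f(T)|\lesssim\omega^{-1/2}\|\mathcal Av\|_2$. Therefore
$$2\omega\int_0^Tf_1\,dt=\int_0^T(2\omega f_1-\dot f_2)\,dt+f_2(T)\le\big(\sqrt T+O(\omega^{-1/2})\big)\|\mathcal Av\|_2 .$$
The same bound holds for $f_2$, and $\sqrt8\,\omega\int f_3\le\sqrt T\,\|\mathcal Av\|_2$. A function that is constant after an initial ramp of length $1/\omega$ attains each bound to leading order. For $\omega T\ge1$, the diagonal entries of $\Sigma$ are thus $T/(4\omega^2)$, $T/(4\omega^2)$ and $T/(8\omega^2)$, up to factors $1+O((\omega T)^{-1/2})$. When also $\varepsilon\le\varepsilon_0$, the optimal accelerometer-only mean square error in Theorem 5.1(ii) is
$$\frac{5\,\sigma_a^2\,T}{8\,l^2\omega^2}\Big(1+O\big(\sqrt\varepsilon+(\omega T)^{-1/2}\big)\Big).$$

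For example, take $\sigma_a=10^{-3}\ \mathrm{m\,s^{-2}}/\sqrt{\mathrm{Hz}}$ and $l=0.1$ m. At $\omega=100$ rad/s, the leading term corresponds to a root mean square error of $0.27^\circ$ after one hour. At rest, the same array reaches $\varepsilon=1$ after about 31 seconds.

## 7 CONCLUSIONS

For a calibrated, unbiased, non-coplanar accelerometer array in white noise, started from a known state, the order of the optimal attitude drift depends on the motion only through its speed history. It is given by the scalar equation (3). An extended Kalman filter that keeps the centripetal terms attains this order on every motion. Among accelerometer-only estimators, it also attains the sharp constant in the limit of small error.

The results do not cover sensor bias, calibration error, saturation, an unknown initial angular velocity, or motions that depend on the sensor noise through feedback. Planar arrays, for which (2) fails, need a separate analysis. With a magnetometer we have determined the order of the error, but not the sharp constant.

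## References

[1] Y. Ng, P. van Goor, R. Mahony and T. Hamel. Attitude observation for second order attitude kinematics. *Proc. 58th IEEE Conference on Decision and Control*, 2536–2542, 2019. arXiv:2104.06596.

[2] A. J. Padgaonkar, K. W. Krieger and A. I. King. Measurement of angular acceleration of a rigid body using linear accelerometers. *J. Applied Mechanics*, 42:552–556, 1975.

[3] J. Chen, S. Lee and D. DeBra. Gyroscope free strapdown inertial measurement unit by six linear accelerometers. *J. Guidance, Control, and Dynamics*, 17:286–290, 1994.

[4] H. Carlsson, I. Skog, G. Hendeby and J. Jaldén. Inertial navigation using an inertial sensor array. arXiv:2201.11983, 2022.

[5] I. Skog, J.-O. Nilsson, P. Händel and A. Nehorai. Inertial sensor arrays, maximum likelihood, and Cramér–Rao bound. *IEEE Trans. Signal Processing*, 64:4218–4227, 2016.

[6] K. Yamamoto, P. Kelly, M. Majji and F. Guzmán. Covariance analysis of attitude and angular rate estimation using accelerometers. arXiv:2502.00513, 2025.

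[7] J. Wahlström, I. Skog and P. Händel. Inertial sensor array processing with motion models. *Proc. International Conference on Information Fusion*, 2018.

[8] E. Edwan, S. Knedlik and O. Loffeld. Constrained angular motion estimation in a gyro-free IMU. *IEEE Trans. Aerospace and Electronic Systems*, 47:596–610, 2011.

[9] M. Maynard and V. Vikas. Angular velocity estimation using non-coplanar accelerometer array. arXiv:2108.09834, 2021.

[10] E. J. Lefferts, F. L. Markley and M. D. Shuster. Kalman filtering for spacecraft attitude estimation. *J. Guidance, Control, and Dynamics*, 5:417–429, 1982.

[11] J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Applied Mathematics*, 51:843–885, 1991.

[12] K. Reif, S. Günther, E. Yaz and R. Unbehauen. Stochastic stability of the continuous-time extended Kalman filter. *IEE Proc. Control Theory and Applications*, 147:45–52, 2000.

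[13] Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Institut Fourier*, 45:513–546, 1995.

[14] B. Poggi. Applications of the landscape function for Schrödinger operators with singular potentials and irregular magnetic fields. *Advances in Mathematics*, 2024.

[15] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[16] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.
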